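# The Additive Integrality Gap of the Staff Rostering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider cyclic Staff Rostering Problems (SRP) under the rest rules studied by Felici and Gentile, with arbitrary forbidden pairs of consecutive shifts and satisfaction weights in $[0,1]$. We bound the error of the network relaxation in terms of the *exchange number* $k$. For constant weights, $k$ is the size of a largest induced matching of allowed pairs, and under a minimum break rule it is at most 3, however many shifts there are.

Every fractional solution for $n$ staff members can be rounded deterministically, in time polynomial in $n$ and the input size, to one cyclic roster that covers the demand. The number of additional staff members and the loss in satisfaction are both $O(k\log(2+n/k))$. This holds for every fixed finite-state work agreement, provided that the roster network is strongly connected with bounded diameter.

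For all $k\ge 11$ and $n\ge 64k$, the bound on additional staff is best possible up to a constant factor. When $n\ge16k$ is polynomially bounded in $k$, no polynomial algorithm improves it by more than a factor $O(\log\log(n/k))$, unless $\mathcal P=\mathcal{NP}$.

*Key words:* Integer Programming, Integrality Gap, Rostering Problems, Induced Matchings.

## 1. Introduction

This paper studies how far linear programming bounds can be from the truth in Staff Rostering Problems (SRP).

The data are a set $S$ of shifts, a demand for each shift on each day of the week, a set of forbidden pairs of consecutive shifts, and a satisfaction weight for each allowed pair. A *roster* for $n$ staff members is a table with $n$ rows and seven columns, with one shift in each cell. The staff rotate through the rows, so the table is read as one cyclic sequence of $7n$ shifts. This sequence has to avoid the forbidden pairs and obey a work agreement.

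Felici and Gentile [11] studied the following rules, which we call the *standard agreement*:

- every row has exactly two rest shifts;
- at most five work shifts are consecutive;
- among any four consecutive Sundays, at least one is a rest shift.

With cutting planes they obtained gaps below $0.25\%$ on airline instances. One would like to know when such accuracy can be guaranteed. If there are few shifts, rounding up a basic solution of a suitable relaxation requires little additional staff. That argument is of no use when each duty has its own times or place, since $|S|$ is then of the same order as $n$.

We show that the worst-case error is governed by a different quantity. Suppose that one person works the shifts $s,t$ on two consecutive days and another works $s',t'$. The two pairs are *exchangeable* if at least one of $(s,t')$ and $(s',t)$ is allowed and has at least their average weight. The *exchange number* $k$ is the largest number of allowed pairs of which no two are exchangeable. It never exceeds $|S|$, and for common rules on breaks and travel times it does not grow with $|S|$.

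Put $\mu=\min\{n,|S|\}$. For the standard agreement and weights in $[0,1]$, we prove three results.

- *Rounding* (Theorem 5.2). A solution of the network relaxation for $n$ staff members yields a roster that covers the demand. The number of additional rows and the loss in satisfaction are $O(k\log(2+\mu/k))$. The running time is polynomial in $n$ and the input size.
- *Tightness* (Theorem 6.2). For $k\ge11$ and $\mu\ge64k$, there are instances that need $\Omega(k\log(\mu/k))$ additional rows. Cuts derived from the work agreement alone, or from the Rest Shift Subproblem of [11], do not help.
- *Hardness* (Theorem 7.1). For $16k\le n\le k^{O(1)}$, it is $\mathcal{NP}$-hard to approximate the minimum staff size within an additive term that is a small constant times $k\log(n/k)/\log\log(n/k)$.

In particular, the worst-case relative error in staff size tends to zero exactly when $k=o(n)$. The rounding theorem also covers other finite-state agreements, under a connectivity assumption. Our constants are large, so the results describe orders of growth and give no numerical guarantee for the instances of [11].

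Section 2 discusses earlier work, and Section 3 defines the relaxation and the exchange number. Section 4 contains the main step, a rounding theorem for the vertex capacities of a bipartite matching problem. Section 5 applies it to circulations and rosters. Sections 6 and 7 prove the lower bounds.

## 2. Literature review

Rounding with an additive guarantee was used for cyclic staffing by Bartholdi [2]. Network models for rotating schedules go back at least to Balakrishnan and Wong [1], and Côté et al. [8] derive flow formulations from automata. Our relaxation is of this known type. Breugem et al. [5] compare the strength of several formulations for cyclic rosters. Hard and polynomial cases of rostering are identified in [6], [17] and [22].

Two recent papers deal with tasks that are time intervals. Gachet and Meunier [12] characterize the existence of balanced assignments of periodic tasks. Ghildiyal and Muralidhara [14] obtain additive error one when each worker needs a single break in a finite horizon. For arbitrary forbidden pairs, the guarantees known to us are the standard ones: a constant factor from set covering, and additive error $O(|S|)$ from basic solutions. Our bound is always $O(|S|)$, and it is logarithmic when $k$ is bounded.

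The closest results in method concern bin packing. Karmarkar and Karp [16] proved an additive gap $O(\log^2 \mathrm{OPT})$, and Hoberg and Rothvoss [15] improved it to $O(\log \mathrm{OPT})$. Eisenbrand et al. [9] related this gap to the discrepancy of permutations, for which Bohus [4] had given a logarithmic bound. All these arguments use linear orders, which reduce the constraints to prefix sums. No such order is available here. We replace it with the Motzkin–Straus inequality [20] and an eigenvalue count.

Several other tools are borrowed. We round one binary digit at a time as in Lovász et al. [19], and move to a vertex of a polytope as in Beck and Fiala [3]. Discarding a few eigenvectors by a trace bound is familiar from discrepancy algorithms such as [18]. Nested intervals were used for lower bounds in machine scheduling by Chuzhoy and Naor [7]. The variable gadget of Section 7 is based on the tree hypergraph of Pach, Tardos and Tóth [21].

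## 3. Linear Programming Formulation

Let $D=\{1,\dots,7\}$ be the days from Monday to Sunday, and let $r\in S$ be the rest shift. The integer $b_{sd}\ge0$ is the demand for shift $s$ on day $d$. The set of forbidden pairs is $F\subset S\times S$, and each allowed pair has a rational weight $w_{st}\in[0,1]$. The *satisfaction* of a roster is the total weight of its cyclically consecutive pairs. We write $\log$ for the logarithm in base 2.

### Work agreements

Each shift belongs to a *category*, such as work or rest. A *work agreement* is a digraph $(Q,T)$ in which every state $q\in Q$ has a day and a category and lies on a cycle. Every arc in $T$ leads from one day to the next.

The *roster network* $(V,E)$ has a node $(q,s)$ whenever the state $q$ and the shift $s$ have the same category. It has an arc of weight $w_{st}$ from $(q,s)$ to $(q',t)$ whenever $(q,q')\in T$ and $(s,t)\notin F$. Nodes that lie on no cycle are deleted. A roster with $n$ rows is a closed walk of length $7n$, read from a Monday.

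We call the network *$\Lambda$-connected* if, for all nodes $u,v$, there is a walk from $u$ to $v$ with at least one and at most $\Lambda$ arcs.

For the standard agreement, a state records the day, the number of rests so far in the week, the length of the current run of work shifts, and the number of Sundays worked since the last free one. A rest on Sunday determines all these values, so it corresponds to a single node. Every closed walk meets that node at least once in any 28 days. Hence **for the standard agreement the network is 56-connected, whatever $F$ is**.

Other agreements are covered as well. Suppose that $(Q,T)$ is strongly connected and that each category has a shift occurring in no forbidden pair. Using these shifts on intermediate days shows that the network is $(|Q|+1)$-connected.

### The network relaxation

Let $V(s,d)$ be the set of nodes with shift $s$ and day $d$. We denote the following program by $\mathrm{LP}(n)$:

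$$\max\ \sum_{e\in E}w_ey_e$$

$$\sum_{e\text{ leaving }v}y_e=x_v=\sum_{e\text{ entering }v}y_e\qquad v\in V,\tag{1}$$

$$\sum_{v\in V(s,d)}x_v\ge b_{sd}\qquad s\in S,\ d\in D,\tag{2}$$

$$\sum_{v\in V}x_v=7n,\qquad y\ge0.\tag{3}$$

A roster with $n$ rows that covers the demand gives a solution, by counting how often it uses each node and each arc.

### The exchange number

Consider any weighted set of ordered pairs. For members $e=(s,t)$ and $f=(s',t')$, write

$$e\to f\quad\text{if $(s,t')$ belongs to the set and}\quad w_{st'}\ge\tfrac12(w_e+w_f).\tag{4}$$

Note that $e\to e$. A subset is *rigid* if it has no two distinct members with $e\to f$. The *exchange number* is the largest size of a rigid subset. The definition applies to the arcs of a digraph and to the edges of a bipartite graph. The exchange number of an SRP instance is that of its allowed pairs.

**Proposition 3.1.** *Let $k$ be the exchange number of an instance.*

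*i) We have $k\le|S|$.*

*ii) For constant weights, $k$ is the largest size of an induced matching in the bipartite graph of allowed pairs.*

*iii) Suppose that each work shift has a start time, an end time and one of $p$ sites. Let a pair of work shifts be allowed exactly when the break between them reaches a threshold depending on the two sites. Let its weight be a nondecreasing function of the break with at most $g$ values. Then $k\le gp^2+2$.*

**Proof:** Two pairs with the same first shift, or the same second shift, satisfy (4) in at least one direction. This gives i), and ii) follows from the definition.

For iii), a rigid set has at most two pairs containing $r$. Consider two pairs of work shifts with the same ordered pair of sites and the same weight. The breaks of the two crossed pairs have the same sum as the two original breaks. One of them is therefore at least the smaller original break, and (4) holds in one direction. $\square$

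## 4. The Matching Subproblem

A circulation matches the departures from nodes with the arrivals at nodes. In this section we study how such a matching survives when the numbers of visits are changed.

Let $(L\cup R,E)$ be a bipartite graph with $E\subset L\times R$, weights $w\in[0,1]^E$, and exchange number at most $k$, where $k\ge1$. Put $U=L\cup R$. For $z\in\mathbb R_+^E$, let $|z|$ be the sum of its entries, and let $(\partial z)_v$ be the sum over the edges at $v$. Given capacities $c\in\mathbb R_+^U$, we call $z$ a *$c$-matching* if $\partial z\le c$. Matchings may be fractional, and all input data are rational.

The *loss* in passing from $z$ to $z'$ is

$$\max\{0,\ |z|-|z'|,\ wz-wz'\}.$$

The loss of a sequence of changes is at most the sum of their losses. A $c$-matching can be *trimmed* to a $c'$-matching with loss at most $\|c-c'\|_1$, by reducing the edges at each overloaded vertex.

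### Spreading a matching

We first show that a matching can be spread thinly over the edges, at a loss that does not depend on its size. We use the Motzkin–Straus inequality [20] in the following form. If a simple graph has independence number at most $k$ and vertex weights $y_i\ge0$, then

$$\sum_i y_i^2+2\sum_{\{i,j\}\text{ edge}}y_iy_j\ \ge\ \frac1k\Big(\sum_i y_i\Big)^2.\tag{5}$$

**Proposition 4.1.** *Given $\delta\in\mathbb R^U_+$, a $\delta$-matching $y$ and $\rho>0$, one can find in polynomial time a $\delta$-matching $p$, with loss at most $k\rho/2$, such that $|p|\le|y|$ and*

$$p_{uv}\le\delta_u\delta_v/\rho\qquad\text{for all }(u,v)\in E.\tag{6}$$

**Proof:** Build a flow network with a source, a sink and two copies of $E$. Join the source to the first copy of each $e$, and the second copy of $e$ to the sink, with capacity $y_e$. If $e\to f$, join the first copy of $e$ to the second copy of $f$, with capacity $y_ey_f/\rho$.

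Consider a cut. Let $K$ consist of the edges whose first copy is on the source side and whose second copy is on the sink side. Each $e\notin K$ contributes at least $y_e$ through its source or sink arc. Apply (5) to the undirected graph underlying the relation $\to$ on $K$. The capacity of the cut is at least

$$|y|-y(K)+\frac1\rho\sum_{e,f\in K,\ e\to f}y_ey_f\ \ge\ |y|-y(K)+\frac{y(K)^2}{2k\rho}\ \ge\ |y|-\frac{k\rho}2 .$$

A maximum flow therefore has value at least $|y|-k\rho/2$. Let $X_{ef}$ be its values on the middle arcs.

Assign $X_{ef}$ to the edge joining the left end of $e$ to the right end of $f$, and let $p$ be the sum of these assignments. Then $\partial p\le\partial y$, and $|p|$ is the value of the flow. The middle capacities give $p_{uv}\le(\partial y)_u(\partial y)_v/\rho$, which implies (6). Finally, by (4) and $w\le1$,

$$wp\ \ge\ \frac12\sum_e w_e\sum_fX_{ef}+\frac12\sum_fw_f\sum_eX_{ef}\ \ge\ wy-(|y|-|p|).\qquad\square$$

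### Moving many capacities at once

A family of *moves* is a family of vectors $a_1,\dots,a_m\in\{0,\pm1\}^U$ with pairwise disjoint supports, each of size at most four. We denote the union of the supports by $A$.

The next proposition changes the capacities by a total amount proportional to $m$, at a loss independent of $m$.

**Proposition 4.2.** *Let $z$ be a $c$-matching, let $a_1,\dots,a_m$ be moves with $m\ge8$, and suppose that $c_v\ge\eta>0$ for all $v\in A$. One can find in polynomial time a vector $\tau\in[-\eta,\eta]^m$ with*

$$\|\tau\|_1\ge \eta m/34$$

*and, for each of the two signs, a $(c\pm\sum_i\tau_ia_i)$-matching with loss at most $32k\eta$.*

**Proof:** First, we isolate a small part of $z$. Put $\theta_v=\eta/c_v$ for $v\in A$ and $\theta_v=0$ otherwise. Define

$$y_{uv}=\max\{\theta_u,\theta_v\}\,z_{uv},\qquad \delta_v=(\partial y)_v+\theta_v\,(c_v-(\partial z)_v).$$

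Then $y\le z$, the vector $y$ is a $\delta$-matching, and

$$|y|\le4m\eta,\qquad \delta_v\ge\eta\ \ (v\in A),\qquad \partial(z-y)+\delta\le c.\tag{7}$$

Apply Proposition 4.1 to $y$ with $\rho=64\eta$. We obtain a $\delta$-matching $p$ with loss at most $32k\eta$. Vertices with $\delta_v=0$ lie outside $A$ and are not used by $p$, so we disregard them.

Second, we count large eigenvalues. Let $P$ be the symmetric matrix with $P_{uv}=P_{vu}=p_{uv}$ for $(u,v)\in E$ and zeros elsewhere. Put $M=\operatorname{diag}(\delta)-P$. By (6) and (7), the sum of the squared eigenvalues of the matrix $(P_{uv}/\sqrt{\delta_u\delta_v})$ is

$$2\sum_{(u,v)\in E}\frac{p_{uv}^2}{\delta_u\delta_v}\ \le\ \frac{2|p|}\rho\ \le\ \frac m8 .$$

The graph is bipartite, so the spectrum is symmetric about zero. Thus at most $m/4$ eigenvalues exceed $1/2$. Consequently there is a subspace $Z$ of codimension at most $m/4$ such that

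$$\pi^{\mathsf T}M\pi\ \ge\ \frac12\sum_v\delta_v\pi_v^2\qquad\text{for all }\pi\in Z.\tag{8}$$

To compute such a subspace in rational arithmetic, diagonalize the form $\frac12\operatorname{diag}(\delta)-P$ by symmetric Gaussian elimination, and set the coordinates with negative coefficient to zero. By Sylvester's law of inertia there are at most $m/4$ of them.

Third, we describe a linear family of perturbations of $p$. Consider the random walk that goes from $v$ to $u$ with probability $P_{vu}/\delta_v$ and stops with the remaining probability. Given values $\pi_v$ for $v\in A$, extend them as follows. For $v\notin A$, let $\pi_v$ be the expected value at the first vertex of $A$ reached from $v$, counting zero if $A$ is never reached. This extension is linear, can be computed by solving a linear system, and does not increase $\|\pi\|_\infty$. It satisfies

$$(M\pi)_v=0\qquad\text{for all }v\notin A.\tag{9}$$

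If $\|\pi\|_\infty\le1/2$, the vector

$$p^\pi_{uv}=p_{uv}(1+\pi_u-\pi_v),\qquad (u,v)\in E,$$

is nonnegative. Put $\chi_v=1$ on $L$ and $\chi_v=-1$ on $R$. Then

$$(\partial p^\pi)_v=(\partial p)_v(1+\chi_v\pi_v)-\chi_v(P\pi)_v\ \le\ \delta_v+\chi_v(M\pi)_v .\tag{10}$$

Fourth, we choose the perturbation. The unknowns are the $|A|$ values $\pi_v$ with $v\in A$ and the $m$ values $\tau_i$. Impose the homogeneous linear conditions

$$\chi_v(M\pi)_v=\sum_i\tau_i\,(a_i)_v\ \ (v\in A),\qquad \pi\in Z,\qquad |p^\pi|-|p|=0,\qquad wp^\pi-wp=0.\tag{11}$$

Their solution space has dimension at least $m-m/4-2\ge m/2$. Intersect it with the box given by $|\pi_v|\le1/2$ for $v\in A$ and $|\tau_i|\le\eta$ for all $i$. Take a vertex $(\pi,\tau)$ of this polytope. Suppose that $m_1$ of the $\tau_i$ and $m_2$ of the $\pi_v$, $v\in A$, are at their bounds. Then $m_1+m_2\ge m/2$.

Clearly $m_1\eta\le\|\tau\|_1$. Moreover, (7), (8), (9) and (11) give

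$$\frac{m_2\eta}8\ \le\ \pi^{\mathsf T}M\pi\ \le\ \frac12\sum_{v\in A}|(M\pi)_v|\ \le\ 2\|\tau\|_1 .$$

Hence $\eta m/2\le17\|\tau\|_1$, as required.

Finally, by (7) and (9)–(11), the vector $z-y+p^{\pm\pi}$ is a $(c\pm\sum_i\tau_ia_i)$-matching. It has the same size and weight as $z-y+p$, so its loss is at most $32k\eta$. $\square$

### Choosing the signs

**Theorem 4.3.** *Let $z$ be a $c$-matching, let $a_1,\dots,a_m$ be moves, and suppose that $c_v\ge1$ for all $v\in A$. One can find in deterministic polynomial time signs $\varepsilon_i\in\{\pm1\}$ and a $(c+\sum_i\varepsilon_ia_i)$-matching with loss $O(k\log(2+m/k))$. The implied constant is absolute, and the algorithm need not know $k$.*

**Proof:** We maintain a point $t\in[-1,1]^m$, initially zero, and a matching for the capacities $c(t)=c+\sum_it_ia_i$. Progress is measured by

$$\Psi=\sum_i\psi(t_i),\qquad\text{where }\psi(t)=\sqrt{1-t^2}.$$

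Initially $\Psi=m$. For $j\ge1$ let $I_j=\{i:2^{-j}<1-|t_i|\le2^{1-j}\}$, and let $\Psi_j$ be the contribution of $I_j$ to $\Psi$. Since $\sum_{j\ge1}1/(j(j+1))=1$, we can choose $j$ with

$$\Psi_j\ge\frac{\Psi}{j(j+1)}.\tag{12}$$

Put $\eta=2^{-j}$, and note that $\Psi_j\le2|I_j|\sqrt\eta$. One step of the algorithm has two cases.

i) If $|I_j|\le7$, move each $t_i$ with $i\in I_j$ to the nearer of $\pm1$, and trim the matching. The loss is at most $7\cdot4\cdot2\eta=56\eta$, and $\Psi$ decreases by $\Psi_j$.

ii) If $|I_j|\ge8$, apply Proposition 4.2 to the moves indexed by $I_j$. This is possible because $c(t)_v\ge1-|t_i|>\eta$ on the support of each such move. The interval $[t_i-\eta,t_i+\eta]$ lies in $(-1,1)$, and on it
$$\psi''\le-(6\eta)^{-3/2}\le-\eta^{-3/2}/15 .$$
Averaged over the two points $t\pm\tau$, the decrease of $\Psi$ is therefore at least
$$\frac{\|\tau\|_2^2}{30\eta^{3/2}}\ \ge\ \frac{|I_j|\sqrt\eta}{30\cdot34^2}\ \ge\ 10^{-5}\,\Psi_j .$$
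We move to the better of the two points.

In both cases the loss is at most $56k\eta$, and the new value $\Psi'$ satisfies $\Psi-\Psi'\ge10^{-5}\Psi_j$. By (12) we have $\eta\le2/(j(j+1))\le2\Psi_j/\Psi$. So the loss of the step is at most

$$C_1k\,\frac{\Psi-\Psi'}{\Psi}\tag{13}$$

for an absolute constant $C_1$.

Stop as soon as $\Psi\le k$. The fraction in (13) is at most 1 in the last step and at most $\ln(\Psi/\Psi')$ in the others. The total loss so far is thus $O(k\log(2+m/k))$. Now move every $t_i$ to the nearer of $\pm1$ and trim. Since $1-|t_i|\le\psi(t_i)$, this adds a loss of at most $4k$.

If $k$ is unknown, continue until $\Psi\le1$, apply the final rounding to every iterate, and keep the result with least loss.

It remains to bound the running time. While $\Psi>1$, inequality (12) and $\Psi_j\le2m\,2^{-j/2}$ imply $j=O(\log m)$. Each step then multiplies $\Psi$ by at most $1-\Omega(1/\log^2m)$, so there are $O(\log^3m)$ steps.

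To keep the numbers short, fix an integer $K$. After each step, round each $t_i$ away from zero to a multiple of $1/K$, trim the matching, and round its entries down to multiples of $1/K$. This does not increase $\Psi$, and it loses at most $(4m+|E|)/K$ per step. A polynomially large $K$ makes the total of these losses less than 1. $\square$

## 5. Rounding the Relaxation

### From circulations to walks

We first prove a rounding theorem for arbitrary digraphs. A single node counts as a walk.

We use the theorem of Gallai and Milgram [13]: if a digraph has independence number at most $k$, its vertices can be partitioned into at most $k$ directed paths. The usual inductive proof finds such a partition in polynomial time.

**Theorem 5.1.** *Let $(V,E)$ be a digraph with weights in $[0,1]$ and exchange number at most $k$, and let $V$ be partitioned into classes. Let $y\ge0$ and $x$ be rational vectors satisfying (1), and suppose that $x(V)=N$ is a positive integer. Put*

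$$\lambda=Ck\log\Big(2+\frac{\min\{N,|V|\}}k\Big),$$

*where $C$ is a suitable absolute constant. One can find at most $\lambda$ walks such that:*

*i) together they make exactly $N$ visits to nodes;*

*ii) each class $B$ receives $\lfloor x(B)\rfloor$ or $\lceil x(B)\rceil$ visits;*

*iii) their total weight is at least $wy-\lambda$.*

*The algorithm is deterministic and polynomial in $N$ and the input size.*

**Proof:** Take a left and a right copy of $V$, and regard each arc as an edge from left to right. Then $y$ is an $(x,x)$-matching of size $N$.

First, choose $J$ least with $2^J\ge2|V|$. List the nodes class by class, round the partial sums of $x$ down to multiples of $2^{-J}$, and take differences. The resulting vector $x^J$ is nonnegative and has sum $N$. Its entries and class sums are those of $x$, rounded up or down to multiples of $2^{-J}$. Trimming $y$ to an $(x^J,x^J)$-matching loses at most 1.

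Second, for $j=J,\dots,1$, we pass from $x^j\in2^{-j}\mathbb Z_+^V$ to $x^{j-1}\in2^{1-j}\mathbb Z_+^V$. Call $v$ *odd* if $2^jx^j_v$ is odd. The number of odd nodes is even and at most $\min\{2^jN,|V|\}$. Pair them inside each class as far as possible, and pair the remaining ones arbitrarily.

A pair $v,v'$ defines the move equal to $+1$ on both copies of $v$ and to $-1$ on both copies of $v'$. Multiply the capacities and the matching by $2^j$, apply Theorem 4.3, and divide by $2^j$. This gives $x^{j-1}$ and an $(x^{j-1},x^{j-1})$-matching.

The total $N$ is preserved. A class sum changes only if it is an odd multiple of $2^{-j}$, and then it changes by $\pm2^{-j}$. Hence the sum over a class $B$ stays between $\lfloor x(B)\rfloor$ and $\lceil x(B)\rceil$. The loss over all values of $j$ is

$$\sum_{j\ge1}2^{-j}\,O\Big(kj+k\log\Big(2+\frac{\min\{N,|V|\}}k\Big)\Big)=O\Big(k\log\Big(2+\frac{\min\{N,|V|\}}k\Big)\Big).\tag{14}$$

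Third, the capacities $x^0$ are integers. Scale the matching so that its size is rounded down to an integer, with loss at most 1. By the integrality of minimum cost flows, there is an integer $(x^0,x^0)$-matching $z$ of that size and no smaller weight.

Make $x^0_v$ copies of each node $v$, and distribute the arcs of $z$ so that each copy has at most one successor and at most one predecessor. The $N$ copies then form $N-|z|$ paths and some cycles. The number of paths is at most the loss incurred so far.

Finally, we merge the cycles. Choose one arc in each cycle, and consider the digraph on the cycles defined by the relation $\to$ between the chosen arcs. Its independence number is at most $k$, so it can be partitioned into at most $k$ paths.

Let $e_1\to\dots\to e_s$ be one of these paths. Delete its $s$ arcs from their cycles and, for $i<s$, join the tail of $e_i$ to the head of $e_{i+1}$. This turns the $s$ cycles into one walk with the same visits. By (4), the weight decreases by at most $(w_{e_1}+w_{e_s})/2\le1$. The cycles thus contribute at most $k$ walks and a weight loss of at most $k$. Together with (14), this proves the theorem. $\square$

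### From walks to rosters

**Theorem 5.2.** *Consider an SRP instance with work agreement $(Q,T)$, weights in $[0,1]$, exchange number at most $k$, and a $\Lambda$-connected roster network. Let $n$ be a positive integer for which $\mathrm{LP}(n)$ is feasible, with optimal value $W$. Put*

$$\lambda=C\,|T|\,k\log\Big(2+\frac{\min\{n,|S|\}}k\Big).$$

*One can find a roster that covers the demand, has between $n$ and $n+\Lambda\lambda/7$ rows, and has satisfaction at least $W-\lambda$. The algorithm is deterministic and polynomial in $n$ and the input size.*

*For the standard agreement, $|T|$ and $\Lambda$ are absolute constants and no assumption on $F$ is needed.*

**Proof:** Two arcs of the roster network that lie over the same arc of $T$ satisfy (4) exactly when their pairs of shifts do. The network therefore has exchange number at most $|T|k$.

Apply Theorem 5.1 to an optimal solution of $\mathrm{LP}(n)$, with $N=7n$ and the classes $V(s,d)$. Since $|V|\le|Q||S|$ and $|T|\ge|Q|\ge7$, we obtain at most $\lambda$ walks of total weight at least $W-\lambda$. They cover the demand, because the numbers $b_{sd}$ are integers.

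Order the walks cyclically, and join the end of each to the start of the next by a walk with at least one and at most $\Lambda$ arcs. The result is a closed walk of length between $7n$ and $7n+\Lambda\lambda$. Every arc advances the day by one, so this length is a multiple of 7 and the walk is a roster. The added arcs have nonnegative weight. $\square$

The same bound limits the cost of requiring all staff members to rotate through one table.

**Corollary 5.3.** *Under the standard agreement, let the exchange number be at most $k$. Suppose that $n^*\ge1$ staff members can cover the demand in every week, each following an individual admissible sequence of shifts, periodic or not. Then a single roster with $n^*+O(k\log(2+n^*/k))$ rows covers the demand. It can be found in time polynomial in $n^*$ and the input size.*

**Proof:** Average the arc counts of the individual sequences over the first $t$ weeks. Any limit point as $t\to\infty$ is a circulation, so it uses only nodes that lie on cycles, and it is feasible for $\mathrm{LP}(n^*)$. Solutions can be scaled upwards, so the least positive integer $n$ for which $\mathrm{LP}(n)$ is feasible is found by linear programming. We have $n\le n^*$, and Theorem 5.2 applies. $\square$

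### Comparison with bin packing

The case $k=1$ of Theorem 5.1 already gives an additive gap for bin packing that is logarithmic in the number of items. This consequence is known [15], and we include it only to show the scope of the theorem.

Take a fractional packing into unit bins that covers every item exactly once, and add empty bins to make its value an integer. Lay out each configuration in $[0,1]$, and create a node for each item together with its interval. Add a separator node with start 1 and end 0. Join $u$ to $v$, with weight zero, if the end of $u$ is at most the start of $v$.

This digraph has exchange number 1, and the packing is a circulation through the separator. Use one class for each item and one for the separator. Cutting the walks of Theorem 5.1 at the separators gives a packing with at most $\lambda$ additional bins.

## 6. Instances with a Large Gap

From now on we use the standard agreement and zero weights. No forbidden pair will contain the rest shift.

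### The Interval Placement Subproblem

We are given a set $\mathcal L$ of *lines*, each of which is either *early* or *late*. Line $\ell$ has finitely many points $1,2,\dots$, and point $i$ has an integer capacity $c_\ell(i)\ge0$. We are also given *jobs*. Each job has two *options*: a nonempty interval of points on an early line, and a nonempty interval on a late line.

A *placement* chooses one option for each job. The *load* of a point is the number of chosen intervals containing it. The *overflow* of a line is the largest excess of load over capacity at any of its points, or zero if there is no excess. The overflow of a placement is the sum over the lines. A fractional placement splits each job between its options.

We encode this problem as an SRP instance. Put $n=\sum_{\ell,i}c_\ell(i)$. The shifts are:

- the rest shift $r$ and three work shifts $\mathsf{mon}$, $\mathsf{fri}$, $\mathsf{sat}$;
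- three work shifts $u_{\ell i}$, $p_{\ell i}$, $v_{\ell i}$ for each point $i$ of each line $\ell$;
- one work shift for each job.

The demand is $c_\ell(i)$ for $u_{\ell i}$ on Tuesday and for $v_{\ell i}$ on Thursday. It is 1 for each job on Wednesday and $n$ for $\mathsf{sat}$ on Saturday. All other demands are zero.

We regard $p_{\ell i}$ as having a single option, the empty interval $[i,i-1]$ on $\ell$. The allowed pairs are:

- all pairs containing $r$;
- $(\mathsf{mon},u_{\ell i})$ for early $\ell$, $(v_{\ell i},\mathsf{fri})$ for late $\ell$, and $(\mathsf{fri},\mathsf{sat})$;
- $(u_{\ell i},s)$ for $i\le a$ and $(s,v_{\ell j})$ for $j\ge b$, whenever $s$ has the option $[a,b]$ on $\ell$.

Figure 1 shows the intended rows. They obey the agreement and end with a Sunday rest, so they can be concatenated in any order.

| Line $\ell$ | MON | TUE | WED | THU | FRI | SAT | SUN |
|---|---|---|---|---|---|---|---|
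| early | $\mathsf{mon}$ | $u_{\ell i}$ | $s$ | $v_{\ell j}$ | $r$ | $\mathsf{sat}$ | $r$ |
| late | $r$ | $u_{\ell i}$ | $s$ | $v_{\ell j}$ | $\mathsf{fri}$ | $\mathsf{sat}$ | $r$ |

Figure 1: The row denoted by $(i,s,j)$ on line $\ell$

**Proposition 6.1.** *The instance has exchange number at most $2|\mathcal L|+5$. Moreover:*

*i) a placement without overflow gives a roster with $n$ rows that covers the demand, and a fractional placement without overflow gives a solution of $\mathrm{LP}(n)$;*

*ii) if a roster with $n+\Delta$ rows covers the demand, then $\Delta\ge0$ and some placement has overflow at most $9\Delta$.*

**Proof:** A rigid set contains at most two pairs from the first item in the list of allowed pairs, and at most three from the second. For a fixed line, the sets of work shifts allowed after the various $u_{\ell i}$ are nested. So are the sets allowed before the various $v_{\ell j}$. The third item therefore contributes at most two pairs per line.

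For i), represent a job $s$ placed on the interval $[a,b]$ of line $\ell$ by the row $(a,s,b)$ together with the rows $(i,p_{\ell i},i-1)$ for $a<i\le b$. These rows use $u_{\ell i}$ and $v_{\ell i}$ exactly once for each $i\in[a,b]$. Fill the unused capacity of each point $i$ with rows $(i,p_{\ell i},i)$. We obtain $n$ rows that cover the demand. The construction is linear, so it also applies to fractional placements.

For ii), mark one cell for each unit of demand. Each of Tuesday, Thursday and Saturday has $n$ marked cells and $\Delta\ge0$ unmarked ones. Call a row *regular* if its cells on these three days are all marked.

A regular row rests on Sunday, because only $r$ may follow $\mathsf{sat}$. Similarly, a late $u$ on Tuesday forces a rest on Monday, and an early $v$ on Thursday forces a rest on Friday. Call a regular row *good* if it has a late $u$ on Tuesday or an early $v$ on Thursday. It cannot have both, since it has only two rests.

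Let $n_E$ and $n_L$ be the total capacities of the early and late lines. At least $n_E-2\Delta$ regular rows have an early $v$, and at least $n_L-2\Delta$ have a late $u$. So at least $n-4\Delta$ rows are good, and at most $5\Delta$ are not.

In a good row both rests are accounted for, so its Wednesday shift $s$ is a work shift. Its Tuesday and Thursday shifts are both early or both late. Since $s$ has at most one option of each kind, these shifts are $u_{\ell i}$ and $v_{\ell j}$ for the same line $\ell$. The option $[a,b]$ of $s$ on $\ell$ satisfies $i\le a$ and $b\le j$. In particular $j\ge i-1$.

Let $\Delta_\ell$ be the total capacity of $\ell$ minus the number of good rows on $\ell$. Then $\Delta_\ell\ge0$ and $\sum_\ell\Delta_\ell\le4\Delta$. For a point $t$, the inequality $j<t$ implies $i\le t$. Counting good rows on $\ell$, we get

$$\#\{i\le t\le j\}=\#\{i\le t\}-\#\{j<t\}\le\sum_{i\le t}c_\ell(i)-\Big(\sum_{j<t}c_\ell(j)-\Delta_\ell\Big)=c_\ell(t)+\Delta_\ell .$$

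Place each job whose marked cell is in a good row on the line of that row. This causes overflow at most $4\Delta$. At most $5\Delta$ jobs remain, and placing them arbitrarily adds at most 1 each. $\square$

### The lower bound

**Theorem 6.2.** *Let $k\ge11$, $n$ and $\sigma$ be integers with $\mu=\min\{n,\sigma\}\ge64k$. There is an instance with the standard agreement, zero weights, at most $\sigma$ shifts and exchange number at most $k$, such that $\mathrm{LP}(n)$ is feasible and every roster covering the demand has at least*

$$n+\frac1{1008}\,k\log\frac\mu k$$

*rows.*

**Proof:** Put $g=\lfloor(k-7)/4\rfloor$ and $h=\lfloor\log_4(\mu/g)\rfloor$. Then $k/14\le g\le k/4$, $h\ge4$ and $h\ge\frac12\log(\mu/k)$.

A *block* consists of an early line and a late line. The points of each are the binary words of length $h$, in lexicographic order. The block has one job for each binary word $\omega$ of length less than $h$. Its early option is the set of points with prefix $\omega0$, and its late option is the set of points with prefix $\omega1$.

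A point with $h_0$ zeros and $h_1$ ones has capacity $\lceil h_0/2\rceil$ on the early line and $\lceil h_1/2\rceil$ on the late line. Splitting each job equally gives the loads $h_0/2$ and $h_1/2$, so this fractional placement has no overflow.

Consider an integer placement. Start from the empty word, and repeatedly append 0 if the job of the current word is placed early, and 1 if it is placed late. We reach a point whose loads on the two lines sum to $h$. Its two capacities sum to at most $h/2+1$. So the block has overflow at least $h/2-1\ge h/4$.

Take $g$ blocks. Their total capacity is at most $g2^h(h/2+1)\le g4^h\le n$. Add one line, with a single point and no jobs, to make the total exactly $n$. The resulting SRP instance has at most $7g2^h+7\le g4^h\le\sigma$ shifts.

By Proposition 6.1, its exchange number is at most $4g+7\le k$, and $\mathrm{LP}(n)$ is feasible. By the same proposition, a covering roster needs at least $gh/36\ge k\log(\mu/k)/1008$ additional rows. $\square$

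This gap survives the natural ways of strengthening the relaxation. The fractional solution above has total weight $n_E$ on early rows and $n_L$ on late rows. It is therefore a convex combination of $n$-row rosters, each consisting of $n_E$ early rows followed by $n_L$ late rows. Every one of them obeys all constraints except the demand.

These rosters also share one pattern of rest shifts, and this pattern leaves enough staff on each day for the total demand of that day. Hence the fractional solution satisfies every inequality derived from the work agreement and the forbidden pairs alone. It also satisfies every inequality valid for the Rest Shift Subproblem of [11].

## 7. Computational Complexity

An algorithm that does not rely on the relaxation might do better than Theorem 5.2. We show that it cannot do much better when $n$ is polynomially bounded in $k$.

We start from the following result [10, Proposition 2.1.2]. For some $\epsilon_0>0$, given a 3-CNF formula in which each variable occurs in five clauses, it is $\mathcal{NP}$-hard to distinguish whether the formula is satisfiable or every assignment violates at least a fraction $\epsilon_0$ of the clauses.

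Replace each literal $\neg\xi$ by a new variable $\xi'$, and add the clause $\neg\xi\vee\neg\xi'$. Satisfiability is preserved. If an assignment violates an original clause, then it violates either the new version of that clause or the added clause of one of its variables. Each added clause accounts for at most five original ones.

The same hardness therefore holds, with some constant $\epsilon>0$, for formulas with these properties:

- each clause has at most three literals, all positive or all negative;
- each variable occurs in at least one and at most six clauses.

**Theorem 7.1.** *There is a constant $\gamma>0$ with the following property. Let $\nu$ be an integer function, computable in time polynomial in $k$, with $16k\le\nu(k)\le k^{O(1)}$. The input is an integer $k$ and an instance with the standard agreement, zero weights and exchange number at most $k$. Put $n=\nu(k)$. It is $\mathcal{NP}$-hard, even with numbers written in unary, to distinguish between the following cases:*

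*i) some roster with $n$ rows covers the demand;*

*ii) every roster that covers the demand has at least $n+\gamma k\,\dfrac{\log(n/k)}{\log\log(n/k)}$ rows.*

**Proof:** Take a formula as above, with $\alpha$ variables and $\beta$ clauses. Put $k=2(2\alpha+\beta+1)+5$. Since $\alpha\le3\beta$, we have $k\le21\beta$. Let $h$ be the largest integer with $2kh^{h+1}\le n$. Then $h\ge2$ and

$$h=\Theta\big(\log(n/k)/\log\log(n/k)\big).$$

We construct an interval placement instance. Words are now over the alphabet $\{1,\dots,h\}$.

Each variable $\xi$ has an early line $\ell_\xi$ and a late line $\ell_{\neg\xi}$, with capacity $h$ at every point. The points of $\ell_\xi$ are the words of length $h$, in lexicographic order. The points of $\ell_{\neg\xi}$ are the words of length less than $h$. At the end of the line of each literal, we add one private point for each clause containing that literal. The variable has two kinds of jobs:

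- There is a *tree job* for each nonempty word $\omega$ of length at most $h$. Its early option consists of the words with prefix $\omega$. Its late option is the single point obtained by deleting the last letter of $\omega$.
- There are $h$ *long jobs*, whose options are the whole of $\ell_\xi$ and the whole of $\ell_{\neg\xi}$.

A clause with $q$ literals has a line with one point, of capacity $(q-1)h$. This line is late for a positive clause and early for a negative clause. For each literal of the clause there are $h$ *clause jobs*. Their options are the point of the clause line and the private point of the clause on the line of the literal.

There are at most $k/2$ lines so far, each of total capacity at most $h(h^h+6)\le3h^{h+1}$. The total capacity is therefore at most $n$. Add a line with one point and no jobs to make it exactly $n$. By Proposition 6.1, the resulting SRP instance has exchange number at most $k$. Its size is polynomial.

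First, suppose that the formula has a satisfying assignment. For each variable, place the tree jobs on the line of its true literal and the long jobs on the other line. For each clause, choose a true literal and place its $h$ clause jobs on the private point. Place the other clause jobs on the clause line. No capacity is exceeded, so case i) holds by Proposition 6.1.

Second, suppose that every assignment violates at least $\epsilon\beta$ clauses, and consider any placement. For each variable, the tree jobs alone give load $h$ to some point. Indeed, if all $h$ one-letter extensions of some word are placed late, that word has load $h$ on the late line. Otherwise we can extend the empty word $h$ times through jobs placed early, and we reach a point of load $h$ on the early line.

Choose a line with such a point, and declare its literal true. Let $o'$ be the overflow of this line, let $o''$ be the overflow of the line of the false literal, and put $o_\xi=o'+o''$. At most $o'$ long jobs lie on the first line, so at least $h-o'$ lie on the second. Each private point of the false literal therefore holds at most $o_\xi$ clause jobs.

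If a clause $K$ is violated by this assignment, the overflow $o_K$ of its line consequently satisfies

$$o_K+\sum_{\xi\text{ in }K}o_\xi\ \ge\ h .$$

Sum over the violated clauses. Each variable is counted at most six times, so the placement has overflow at least $\epsilon\beta h/6$. By Proposition 6.1, a covering roster needs at least $\epsilon\beta h/54\ge\epsilon kh/1134$ additional rows. This is case ii) for a suitable $\gamma$. $\square$

Theorems 5.2 and 6.2 determine the worst-case gap in staff size up to a constant factor, for $k\ge11$ and $\mu\ge64k$. For polynomial algorithms, a factor $\log\log(n/k)$ remains between Theorems 5.2 and 7.1. We have not proved hardness for fixed $k$.
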